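# Batch Size Lower Bounds for Variational Actor-Critic Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variational actor-critic algorithms of Zhu and Ying penalize the Bellman residual with a prefactor $\beta$, and they clip or flip this residual in the policy update. When the model is known, a large $\beta$ makes the fixed point optimal. We show that in the model-free setting a large $\beta$ can reverse the direction of learning, and we find the batch size $M$ that prevents this. For parameterized policies, every continuous rule that turns the residuals sampled at a state into a nonnegative total weight needs $M$ of order $\beta^2$. Clipping and flipping attain this order. For tabular policies and independent samples, clipping works with every batch size, while flipping can fail for $M$ up to order $\beta$ and not beyond.

## 1 Introduction

Let $(\mathbb S,\mathbb A,P,r,\gamma)$ be a discounted Markov decision process (MDP) with finitely many states and actions. Action $a$ at state $s$ earns $r_{sa}\in[0,1]$ and leads to state $t$ with probability $P^a_{st}$. A policy $\pi$ has value functions $V^\pi$ and $Q^\pi$. It induces the transition matrix $P^\pi_{(s,a),(t,a')}=P^a_{st}\pi_{ta'}$ on state-action pairs.

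The data come from a behavior policy with a positive stationary distribution $\rho=(\rho_{sa})$. Write $\rho_s=\sum_a\rho_{sa}$ and $\rho_{\min}=\min_{s,a}\rho_{sa}$. The goal is to maximize $J(\pi)=\rho^\top Q^\pi$.

Zhu and Ying [12] learn the critic $Q$ and the actor $\pi$ together by minimizing

$$E(Q,\pi)=-\rho^\top Q+\frac\beta2\sum_{s,a}\rho_{sa}\ell_{sa}^2,\qquad \ell=(I-\gamma P^\pi)Q-r. \tag{1.1}$$

As in AlgaeDICE [10], the residual $\ell$ at the minimizing $Q$ is $1/\beta$ times the ratio of the occupancy measure of $\pi$ to $\rho$. The policy gradient of $E$ is weighted by $\ell$, so off-policy data produce an on-policy gradient.

A negative residual pushes the policy the wrong way. The *clipping* and *flipping* methods of [12] therefore replace $\ell$ by its positive part or its absolute value. For the model-based version, Lemma 3.2 and Theorem 3.6 of [12] show that this leaves the fixed point unchanged, and that the fixed point is optimal for large $\beta$. The model-free version estimates the sign of the residual from a batch of $M$ samples, and it is supported by experiments. We ask how far the guarantee extends to it. The obstacle is that $\ell$ has order $1/\beta$, while the noise in a sample does not shrink with $\beta$.

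Three related phenomena are known. Incorrect state weights can mislead an actor whose parameters are shared between states [5]. Nonnegative unbiased estimators often fail to exist [6]. Skewed noise can reverse a sign-based stochastic gradient [7]. These results do not determine a batch size for (1.1). Recent analyses of Bellman residual minimization [9] and of single-loop actor-critic methods [4] concern different algorithms. We know of no earlier convergence theorem or lower bound for the stochastic clipping and flipping methods.

**Contributions.** The main result is a lower bound for all *sign-correcting rules*. This class contains clipping, flipping and the per-sample clipping of [10]. For large $\beta$ we construct two ten-state MDPs and a one-parameter policy class. If

$$M\le (1-\gamma)^2\beta^2/200,$$

then every such rule leads to the worst policy of the class on at least one of the two MDPs. The loss has order $1/(1-\gamma)$. The uncorrected method leads to the best policy even with $M=1$. The order $\beta^2$ is sharp, since batches of this order make clipping and flipping reproduce the on-policy weights to any fixed accuracy on every MDP.

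For tabular soft-max policies and independent samples, the exponent changes. The guarantee of [12] extends to clipping for every $M$. It extends to flipping when

$$(M-1)\min_s\rho_s\ge 12\beta/(1-\gamma),$$

and an example shows that only the constant in this condition can be improved. On one fixed four-state MDP we locate the asymptotic threshold exactly, at $M=\gamma(1-\gamma)\beta/6$. For a large fixed batch, increasing $\beta$ across this threshold replaces the optimal limit by a policy that loses about half of the value.

These statements concern the stochastic iterates from any initial point. Convergence is almost sure when the ratio of the actor's learning rate to the critic's is small enough. For every bounded ratio, any other limit has probability zero.

**Contents.** Section 2 describes the algorithm and the equilibrium of its critic. Section 3 estimates the batch size for parameterized policies (Section 3.1) and tabular policies (Section 3.2). Section 4 gives the two tabular counterexamples. The stochastic approximation arguments are in the appendices.

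## 2 Stochastic Variational Actor-Critic

Section 2.1 defines the updates and their mean weights. Section 2.2 reduces the long-run behavior to the values of these weights near the equilibrium of the critic.

### 2.1 Model-free setting

We study Algorithm 2 of [12] with a tabular $Q$ and no entropy regularization. The policy $\pi_\theta$ has a bounded derivative in $\theta$. Each iteration uses a fresh batch of transitions $(s_j,a_j,t_j)_{j=1}^M$, drawn in one of two ways.

- **(I)** The transitions are independent, and $(s_j,a_j)\sim\rho$.
- **(T)** They are $M$ consecutive steps of the stationary behavior chain.

The gradient estimator (2.10) of [12] calls for a second, conditionally independent successor $t'_j\sim P^{a_j}_{s_j\cdot}$. The implementation in [12] approximates it. We give the algorithm an exact one, so the failures below are not caused by that approximation.

Let $V_s=\sum_a\pi_{sa}Q_{sa}$, and let $e_{sa}$ be a coordinate vector. With the sampled residuals $L_j=Q_{s_ja_j}-r_{s_ja_j}-\gamma V_{t_j}$, the updates are

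$$
\begin{aligned}
Q^{k+1}&=Q^k+\frac{\eta_Q^k}{M}\sum_j\Big[e_{s_ja_j}-\beta L_j\Big(e_{s_ja_j}-\gamma\sum_a\pi^k_{t'_ja}e_{t'_ja}\Big)\Big],\\
\theta^{k+1}&=\theta^k+\eta_\pi^k\sum_t\xi_t\sum_aQ^k_{ta}\nabla_\theta\pi^k_{ta},\qquad \xi_t=\frac{\beta\gamma}{M}\sum_{j:\,t'_j=t}\hat h_j .
\end{aligned}\tag{2.1}
$$

The learning rates are positive and deterministic, and they satisfy

$$\sum_k\eta_Q^k=\sum_k\eta_\pi^k=\infty,\qquad \sum_k(\eta_Q^k)^2<\infty,\qquad \kappa:=\limsup_k\eta_\pi^k/\eta_Q^k<\infty. \tag{2.2}$$

The numbers $\hat h_j$ are produced by a *rule*. At each state $s$, the rule reads the list $((a_j,L_j):s_j=s)$ and returns $(\hat h_j:s_j=s)$. It is measurable, bounded on bounded sets, and the same for all states and iterations. It may depend on $\beta$, $\gamma$ and $M$. With $\hat\ell_s=\sum_{j:s_j=s}L_j$ and $\operatorname{sign}0=0$, the three rules of [12] are

$$\text{vanilla: }\hat h_j=L_j,\qquad \text{clipping: }\hat h_j=L_j\mathbf 1\{\hat\ell_{s_j}>0\},\qquad \text{flipping: }\hat h_j=L_j\operatorname{sign}\hat\ell_{s_j}.$$

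Call a rule *sign-correcting* if the total $H_s=\sum_{j:s_j=s}\hat h_j$ has three properties:

- it is continuous in the residuals;
- it is always nonnegative;
- it is positive when the list is nonempty and all its residuals are positive.

Clipping has $H_s=\max(\hat\ell_s,0)$ and flipping has $H_s=|\hat\ell_s|$, so both qualify. So does the rule $\hat h_j=\max(L_j,0)$ of [10], as described in [12, Remark 2.1].

Let $N_{sa}$ count the samples at $(s,a)$, and let $Y_{sa}$ be the sum of $L_j-\ell_{sa}$ over these samples. Under either sampling scheme, $Y_{sa}$ and $Y_s=\sum_aY_{sa}$ are sums of martingale differences, and

$$\hat\ell_s=\sum_aN_{sa}\ell_{sa}+Y_s,\qquad \mathbb E N_{sa}=M\rho_{sa}. \tag{2.3}$$

For fixed $(Q,\pi)$, define the *mean weights*

$$w_{sa}=\frac1{M\rho_{sa}}\,\mathbb E\sum_{j:(s_j,a_j)=(s,a)}\hat h_j,\qquad W_t=\mathbb E\,\xi_t=\beta\gamma\sum_{s,a}\rho_{sa}w_{sa}P^a_{st}. \tag{2.4}$$

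The vanilla rule has $w=\ell$, and (2.1) is then stochastic gradient descent on $E$.

### 2.2 Limits of the iterates

Let $d^\pi=(I-\gamma P^\pi)^{-\top}\rho$ be the occupancy measure. It satisfies $d^\pi\ge\rho$, has total mass $1/(1-\gamma)$, and obeys

$$d^\pi_{ta}=\rho_{ta}+\gamma\pi_{ta}\sum_{s,a'}d^\pi_{sa'}P^{a'}_{st},\qquad J(\pi)=r^\top d^\pi. \tag{2.5}$$

Denote the minimizer of $E(\cdot,\pi)$ by $Q^\pi_\beta$. Let $\mathcal C$ be the compact set of all pairs $(Q^\pi_\beta,\pi)$. The equation $\nabla_QE=0$ shows that on $\mathcal C$,

$$\ell_{sa}=\frac{d^\pi_{sa}}{\beta\rho_{sa}}\ge\frac1\beta,\qquad 0\le Q^\pi_\beta-Q^\pi\le\epsilon_\beta:=\frac1{\beta\rho_{\min}(1-\gamma)^2}. \tag{2.6}$$

**Proposition 2.1.** *There is a constant $C$, independent of the initial point and the learning rates, such that almost surely*

$$\limsup_k|Q^k-Q_\beta^{\pi^k}|\le C\kappa.$$

*Almost surely on the event that $\pi^k$ converges, $Q^k-Q^{\pi^k}_\beta\to0$.*

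Appendix A contains the proof.

We say that the algorithm **leads to** a closed set $\mathcal P$ of policies if the following hold for every initial point and all learning rates satisfying (2.2).

- (a) The probability that $\pi^k$ converges to a policy outside $\mathcal P$ is zero.
- (b) If $\kappa\le\kappa_0$, then $\operatorname{dist}(\pi^k,\mathcal P)\to0$ almost surely.

Here $\kappa_0>0$ may depend on the MDP, the parameterization, the rule, $\beta$ and $M$. By Proposition 2.1, it suffices to find $\delta>0$ such that $\operatorname{dist}(\pi^k,\mathcal P)\to0$ almost surely on the event

$$\Omega_\delta=\Big\{\limsup_k|Q^k-Q^{\pi^k}_\beta|<\delta\Big\}.$$

All arguments below take place on $\Omega_\delta$ for a small $\delta$. Write $\mathbb E_k$ for expectation given the past, and $\sigma(u)=1/(1+e^{-u})$.

**Lemma 2.2.** *Let $u_{k+1}=u_k+\eta^k_\pi\sigma'(u_k)X_k$. Here $X_k$ is a function of $(Q^k,\pi^k)$ and the $k$-th batch that is bounded for bounded $Q^k$. Almost surely, $u_k\to+\infty$ if $\liminf\mathbb E_kX_k>0$, and $u_k\to-\infty$ if $\limsup\mathbb E_kX_k<0$.*

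Appendix B contains the proof.

## 3 Batch Size Estimates

When states share a parameter, the relative sizes of the weights $W_t$ decide where the actor goes. Section 3.1 shows that getting these sizes right takes a batch of order $\beta^2$. A tabular actor needs only the correct signs, and Section 3.2 shows that a batch of order $\beta$ provides them.

### 3.1 Batch size for parameterized policies

The correct weight is linear in the residual, and hence strictly log-concave. Lemma 3.1 shows that the mean of a nonnegative statistic of a small batch is almost log-convex. Lemma 3.2 supplies three states at which these two properties conflict, and Theorem 3.3 turns the conflict into a wrong limit.

**Lemma 3.1.** *Let $F(p)=\sum_{m+n\le M}c_{mn}p^m(1-p)^n$ with all $c_{mn}\ge0$. For $0<h<p\le1/2$,*

$$F(p-h)F(p+h)\ge(1-h^2/p^2)^M F(p)^2 .$$

*Proof.* By the Cauchy–Schwarz inequality and $1-p\ge p$,

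$$\sqrt{F(p-h)F(p+h)}\ge\sum c_{mn}(p^2-h^2)^{m/2}\big((1-p)^2-h^2\big)^{n/2}\ge(1-h^2/p^2)^{M/2}F(p).\qquad\square$$

Assume that $\gamma\in[0.9,1)$ and $b:=(1-\gamma)\beta\ge1000$. For $i=0,1,2$, put

$$\nu_i=1+(i-1)\gamma^2,\qquad p_i=\frac12-\frac{2\nu_i}{\gamma b}\in(0.49,\,0.5).$$

The MDP has the ten states $o$, $x_i$ and $y_i^\pm$, and the actions $1$ and $2$. The behavior policy is uniform. The transitions are as follows.

- From $o$, action 1 leads to $x_i$ with probability $i/3$, and action 2 does so with probability $(2-i)/3$.
- From $x_i$, both actions lead to $y_i^+$ with probability $p_i$ and to $y_i^-$ otherwise.
- From $y_i^\pm$, both actions lead to $o$.

The rewards depend on a vector $g=(g_0,g_1,g_2)$, which is either

$$g^A=(-0.4,\ 0.11,\ 0)\qquad\text{or}\qquad g^B=(0,\ 0.4,\ -0.15).$$

At $y_i^-$, the rewards of actions 1 and 2 are the positive and negative parts of $g_i-4/b$. At $y_i^+$, both are larger by $1/2$. All other rewards vanish. Since $\nu_0\le0.19$ and $\nu_2\le2$, both choices satisfy

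$$\sum_i\nu_ig_i\ge0.034,\qquad \sum_i\nu_i=3. \tag{3.1}$$

The policy $\pi_\theta$, $\theta\in\mathbb R$, takes action 1 at $o$ and is uniform at each $x_i$. At every $y_i^\pm$ it takes action 1 with probability $\sigma(\theta)$. Its limits are denoted by $\pi_{\pm\infty}$.

**Lemma 3.2.** *Let $\theta\in[-\infty,\infty]$, $\pi=\pi_\theta$ and $Q=Q^\pi_\beta$.*

1. *One has $\ell_{x_ia}=\nu_i/b$. A sample at $x_i$ has $L_j=-\gamma/4$ if $t_j=y_i^+$, and $L_j=\gamma/4$ if $t_j=y_i^-$.*
2. *For $y=y_i^\pm$, one has $g_i-8/b\le Q_{y1}-Q_{y2}\le g_i$.*
3. *The return $J(\pi_\theta)$ is an affine function of $\sigma(\theta)$ with slope at least $1/(500(1-\gamma))$.*

*Proof.* The stationary distribution is $\rho_{oa}=1/6$, $\rho_{x_ia}=1/18$, $\rho_{y_i^+a}=p_i/18$ and $\rho_{y_i^-a}=(1-p_i)/18$. The chain cycles through three layers of equal $\rho$-mass, so each layer has $d^\pi$-mass $1/(3(1-\gamma))$. Applying (2.5) layer by layer gives, for $y=y_i^\pm$,

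$$d^\pi_{o1}=\frac16+\frac{\gamma}{3(1-\gamma)},\quad d^\pi_{o2}=\frac16,\quad d^\pi_{x_ia}=\frac{\nu_i}{18(1-\gamma)},\quad d^\pi_{ya}=\rho_{ya}\Big(1+\frac{2\gamma\nu_i\pi_{ya}}{1-\gamma}\Big).$$

By (2.6), $\ell_{x_ia}=\nu_i/b$ and

$$Q_{ya}=r_{ya}+\gamma V_o+\frac1\beta+\frac{2\gamma\nu_i\pi_{ya}}{b}.$$

This proves the second claim, because $2\gamma\nu_i\le4$. It also gives $V_{y_i^+}-V_{y_i^-}=1/2$. The two values of $L_j$ at $x_i$ are therefore $\nu_i/b-\gamma(1-p_i)/2$ and $\nu_i/b+\gamma p_i/2$. By the choice of $p_i$, they equal $-\gamma/4$ and $\gamma/4$.

Finally, $J=r^\top d^\pi$ is affine in $\sigma(\theta)$. By (3.1), its slope is

$$\frac{\gamma}{9(1-\gamma)}\sum_i\nu_i\Big(g_i-\frac4b\Big)\ge\frac{0.1\,(0.034-0.012)}{1-\gamma}>\frac1{500(1-\gamma)}.\qquad\square$$

Thus $\pi_{+\infty}$ is the best policy in the closure of the class, and $\pi_{-\infty}$ is the worst.

**Theorem 3.3.** *Let $\gamma\in[0.9,1)$ and $b=(1-\gamma)\beta\ge1000$. Consider the two MDPs above under (I) or (T).*

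1. *If $M\le b^2/200$, then every sign-correcting rule leads to $\pi_{-\infty}$ on at least one of them. The loss $J(\pi_{+\infty})-J(\pi_{-\infty})$ is at least $1/(500(1-\gamma))$.*
2. *For every $M\ge1$, the vanilla rule leads to $\pi_{+\infty}$ on both.*
3. *If $M\ge1000\,b^2$, then clipping and flipping lead to $\pi_{+\infty}$ on both.*

*Proof.* Only samples at the states $x_i$ move $\theta$, and both actions at $x_i$ have the same transition law. Hence $\theta^k$ follows the recursion of Lemma 2.2 with

$$\mathbb E_kX_k=\frac{\beta\gamma}{M}\sum_iF_i\Delta_i .$$

Here $F_i=\mathbb EH_{x_i}$, and $\Delta_i$ is the mean of $Q_{y1}-Q_{y2}$ over the successor $y$ of $x_i$. There are finitely many possible batches, so these quantities are continuous in $(Q,\pi)$. By compactness, it suffices to show that $\sum_iF_i\Delta_i$ has the claimed strict sign at all the points of Lemma 3.2.

*Part 1.* Under either scheme, the list of actions sampled at $x_i$ has the same law for all $i$. Given this list, the residuals at $x_i$ are independent. Each equals $-\gamma/4$ with probability $p_i$ and $\gamma/4$ otherwise. Under (T), this holds because both successors return to $o$.

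Consequently $F_i=F(p_i)$ for a single polynomial $F$ of the form in Lemma 3.1. This polynomial depends on neither $\theta$ nor $g$. It is positive on $(0,1)$, since the rule gives positive weight to a list of positive residuals.

The $p_i$ form an arithmetic progression with spacing $h=2\gamma/b$, and $h^2/p_1^2\le17/b^2$. Lemma 3.1 gives

$$F_0F_2\ge(1-17M/b^2)F_1^2\ge0.9F_1^2 .$$

Therefore $F_0\ge0.3F_1$ or $F_2\ge3F_1$. Choose $g^A$ in the first case and $g^B$ in the second. Since $\Delta_i\le g_i$, the two cases give respectively

$$\sum_iF_i\Delta_i\le0.11F_1-0.4F_0<0\qquad\text{and}\qquad\sum_iF_i\Delta_i\le0.4F_1-0.15F_2<0 .$$

*Part 2.* The vanilla rule has $F_i=M\nu_i/(9b)$. By (3.1), $\sum_i\nu_i\Delta_i\ge0.034-24/b\ge0.01$.

*Part 3.* For clipping and flipping, (2.3) gives

$$0\le F_i-\frac{M\nu_i}{9b}\le\mathbb E|Y_{x_i}|\le\frac{\sqrt M}{12}.$$

The last step holds because $x_i$ receives $M/9$ samples on average, each of variance at most $1/16$. The negative parts of the $\Delta_i$ sum to at most $0.416$. Hence

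$$\sum_iF_i\Delta_i\ge\frac{M}{900\,b}-\frac{0.416\sqrt M}{12},$$

which is positive when $M\ge1000\,b^2$. $\square$

Batches of order $\beta^2$ restore the correct weights on every MDP, for every parameterization.

**Theorem 3.4.** *Let $\beta\ge1/(\rho_{\min}(1-\gamma))$. Under (I) or (T), the weights of clipping and flipping satisfy, on $\mathcal C$,*

$$\Big|\frac{w_{sa}}{\ell_{sa}}-1\Big|\le\frac{4\beta}{(1-\gamma)\rho_{\min}\sqrt M}.$$

*Proof.* Both rules have the form $\hat h_j=\chi_{s_j}L_j$, where $|\chi_s|\le1$ and $\chi_s=1$ if $\hat\ell_s>0$. If $\hat\ell_s\le0$, then $N_{sa}\ell_{sa}\le|Y_s|$ by (2.3). Thus

$$M\rho_{sa}|\ell_{sa}-w_{sa}|=\big|\mathbb E[(1-\chi_s)(N_{sa}\ell_{sa}+Y_{sa})]\big|\le2\,\mathbb E|Y_s|+2\,\mathbb E|Y_{sa}|.$$

By (2.6), $0\le V\le2/(1-\gamma)$. Each martingale difference therefore has variance at most $(1-\gamma)^{-2}$, and the right side is at most $4\sqrt M/(1-\gamma)$. Divide by $M\rho_{sa}\ell_{sa}\ge M\rho_{\min}/\beta$. $\square$

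**Remark 3.5.** The use of a shared parameter to expose incorrect state weights follows Imani, Graves and White [5], who treat one fixed weighting. The representation of a nonnegative estimator by nonnegative coefficients $c_{mn}$ comes from the theory of Bernoulli factories [8] and is used by Jacob and Thiery [6]. Their results concern exact unbiasedness. Theorem 3.3 allows any bias and finds the order of the batch size below which the bias must change the limit. It does not cover schemes that average residuals across iterations or learn the occupancy ratio as a separate variable.

### 3.2 Batch size for tabular policies

From now on $\pi_{sa}\propto e^{\theta_{sa}}$. With $A_{ta}=Q_{ta}-V_t$, the actor update becomes

$$\theta^{k+1}_{ta}=\theta^k_{ta}+\eta^k_\pi\,\xi_t\,\pi^k_{ta}A^k_{ta}. \tag{3.2}$$

Lemma 3.6 relates the weights to the probability of estimating the sign correctly. Lemma 3.7 shows that positive weights imply convergence. Define

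$$q^\pm_{sa}=\frac{\mathbb E[N_{sa}\mathbf 1\{\pm\hat\ell_s>0\}]}{M\rho_{sa}} .$$

Under (I), this is the probability of $\pm\hat\ell_s>0$ given $(s_1,a_1)=(s,a)$.

There are finitely many batches, and $\hat\ell_s$ is continuous in $(Q,\pi)$ for each of them. Hence $q^\pm_{sa}$ is lower semicontinuous and takes finitely many values. A strict lower bound for $q^\pm_{sa}$ on a compact set therefore holds, with a uniform margin, on a neighborhood of that set. We use this fact without further mention.

**Lemma 3.6.** *Suppose that all entries of $\ell$ are positive.*

1. *Under (I), clipping has $w_{sa}\ge q^+_{sa}\ell_{sa}$, and flipping has $w_{sa}\ge(q^+_{sa}-q^-_{sa})\ell_{sa}$.*
2. *Under (I) or (T), flipping has $\sum_a\rho_{sa}w_{sa}\ge\sum_a\rho_{sa}\ell_{sa}$.*
3. *Under (I) or (T), if $(s,a)$ has a deterministic successor, then flipping has $w_{sa}=(q^+_{sa}-q^-_{sa})\ell_{sa}$. If moreover $\mathbb A=\{a,a'\}$, then $w_{sa'}\ge\ell_{sa'}$.*

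*Proof.* Condition on $(s_1,a_1)=(s,a)$ and write $\hat\ell_s=L_1+R$, where $R$ is independent of $L_1$. Then $w_{sa}=\mathbb E[L_1\phi(L_1)]$, with $\phi(l)=\mathbb P(l+R>0)$ for clipping and $\phi(l)=\mathbb E\operatorname{sign}(l+R)$ for flipping. Both functions are nondecreasing. Hence $w_{sa}\ge\mathbb EL_1\,\mathbb E\phi(L_1)$, which is the first claim.

The second claim is the inequality $\mathbb E|\hat\ell_s|\ge\mathbb E\hat\ell_s$. For the third, every sample at a deterministic pair has $L_j=\ell_{sa}$, which gives the formula. In particular $w_{sa}\le\ell_{sa}$, and the second claim then gives $w_{sa'}\ge\ell_{sa'}$. $\square$

Let $\mathcal G$ be the set of policies $\pi$ that are greedy for their own $Q^\pi_\beta$. These are the analogues of the fixed points in [12, Lemma 3.3].

**Lemma 3.7.** *The set $\mathcal G$ is finite. If all $w_{sa}$ are bounded below by a positive constant on a neighborhood of $\mathcal C$, then the algorithm leads to $\mathcal G$.*

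Appendix C contains the proof.

**Theorem 3.8.** *Assume (I) and $\beta\ge1/(\rho_{\min}(1-\gamma))$. The vanilla and clipping rules lead to $\mathcal G$ for every $M\ge1$. Flipping leads to $\mathcal G$ if*

$$(M-1)\min_s\rho_s\ge\frac{12\beta}{1-\gamma}. \tag{3.3}$$

*Every $\pi\in\mathcal G$ satisfies $V^\pi\ge V^*-\epsilon_\beta$. If the optimal action at each state beats all others in $Q^*$ by more than $\epsilon_\beta$, then $\mathcal G=\{\pi^*\}$.*

*Proof.* We check the hypothesis of Lemma 3.7. For the vanilla rule it follows from (2.6). For clipping, note that $(s,a)$ has a successor with $L_j\ge\ell_{sa}>0$. With positive probability the whole batch consists of this transition, so $q^+_{sa}>0$ on $\mathcal C$.

For flipping it suffices to show that $q^+_{sa}>1/2$ on $\mathcal C$. There $\ell\le1$ and $0\le V\le2/(1-\gamma)$, so $|L_j|\le2/(1-\gamma)$. Given $(s_1,a_1)=(s,a)$, the variable $\hat\ell_s$ is a sum of independent terms, each within $B=4/(1-\gamma)$ of its mean. The mean of the sum is at least $(M-1)\rho_s/\beta\ge3B$. Let $v^2$ be its variance.

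If $v\le2B$, Chebyshev's inequality gives $1-q^+_{sa}\le4/9$. Otherwise put $x=B/v<1/2$. For independent centered summands $Z_j$, the Berry–Esseen theorem [11] states that the distribution function of the standardized sum is within $0.56\,v^{-3}\sum_j\mathbb E|Z_j|^3$ of the normal distribution function $\Phi$. Here this error is at most $0.56x$. By concavity, $\Phi(3x)-\frac12\ge2x(\Phi(\frac32)-\frac12)\ge0.86x$. Therefore

$$1-q^+_{sa}\le\Phi(-3x)+0.56x<\tfrac12 .$$

Finally, a policy $\pi\in\mathcal G$ is optimal for the rewards $r+\ell\ge r$. With (2.6), this gives

$$Q^*\le Q^\pi_\beta\le Q^\pi+\epsilon_\beta\le Q^*+\epsilon_\beta.$$

The last two claims follow because $\pi$ is greedy for $Q^\pi_\beta$. $\square$

**Remark 3.9.** The restriction on $M$ arises because the rule of [12] pools the actions at a state. If the sign is estimated separately for each pair $(s,a)$, then Jensen's inequality gives $w\ge\ell$. Lemma 3.7 then applies for every $M$, under both sampling schemes. This modified rule is still sign-correcting, so it remains subject to Theorem 3.3.

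## 4 Counterexamples for the Flipping Method

The first example has an explicit threshold, and the second shows that (3.3) is sharp in all its parameters. Both use four states $x,y,z^+,z^-$, two actions, a uniform behavior policy and a tabular actor.

At $x$, action 1 leads to $y$, and this is the only way to reach $y$. Action 2 leads to $z^-$ with probability $p$ and to $z^+$ otherwise. The rewards of the two actions are $(1,\frac12)$ at $z^+$ and $(\frac12,0)$ at $z^-$. By Lemma 3.6,

$$W_y=\beta\gamma\rho_{x1}\ell_{x1}\,(q^+_{x1}-q^-_{x1}). \tag{4.1}$$

The skewed noise of action 2 can make the median of $\hat\ell_x$ negative although its mean is positive. Then $W_y<0$.

The difference $\theta_{t1}-\theta_{t2}$ follows the recursion of Lemma 2.2 with $X_k=2\xi_t(Q_{t1}-Q_{t2})$. Thus, almost surely, whenever $\liminf(Q^k_{t1}-Q^k_{t2})>0$,

$$\liminf W_t>0\ \Longrightarrow\ \pi^k_{t1}\to1,\qquad \limsup W_t<0\ \Longrightarrow\ \pi^k_{t1}\to0. \tag{4.2}$$

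### 4.1 Example 1

Let $p=1/6$, and let both actions at $y$ and $z^\pm$ lead to $x$. The rewards at $x$ and at $y$ are $(1,0)$. The optimal policy $\pi^*$ always takes action 1 and has value $1/(1-\gamma)$. Let $\pi^-$ differ from $\pi^*$ by taking action 2 at $y$. Then $V^*_y-V_y^{\pi^-}=1/(1-\gamma^2)$.

**Theorem 4.1.** *For each $\varepsilon\in(0,1)$ there is an $M_0$ with the following property. Let $M\ge M_0$ be even, let $\beta\ge600/(1-\gamma)^2$, and put $M_*=\gamma(1-\gamma)\beta/6$. Under (I) or (T), flipping leads to $\pi^-$ if $M\le(1-\varepsilon)M_*$, and it leads to $\pi^*$ if $M\ge(1+\varepsilon)M_*$.*

*Proof.* Every policy satisfies $Q^\pi_{s1}-Q^\pi_{s2}\ge1/12$ at every state. At $x$, this holds because the mean reward in the step after action 2 is at most $11/12$. Since $\rho_{\min}=1/48$, one has $\epsilon_\beta<1/12$. Hence $Q_{s1}>Q_{s2}$ throughout $\mathcal C$.

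By Lemma 3.6, every pair except possibly $(x,1)$ has $w_{sa}\ge\ell_{sa}$ near $\mathcal C$. By (4.2), $\pi^k_{s1}\to1$ at $x$ and $z^\pm$. It remains to find the sign of (4.1) on the compact part of $\mathcal C$ where these three states take action 1.

There, (2.5) shows that $d^\pi_{z^\pm a}/\rho_{z^\pm a}$ is the same for both signs. Thus $V_{z^+}-V_{z^-}=1/2$. A sample at $(x,2)$ has $L_j-\ell_{x2}=-\gamma/12$ with probability $5/6$, and $5\gamma/12$ otherwise. The chain alternates between $x$ and the other states, so $d^\pi_{x1}+d^\pi_{x2}=1/(2(1-\gamma))$. It follows that

$$\frac{12}\gamma\hat\ell_x=S+D,\qquad D=\frac{12}{\gamma}(N_{x1}\ell_{x1}+N_{x2}\ell_{x2}),\qquad \ell_{x1}+\ell_{x2}=\frac2{\beta(1-\gamma)},$$

where $S=12Y_x/\gamma$ is an integer.

To compute $q^\pm_{x1}$, condition one designated sample to be at $(x,1)$. Then $S$ is a sum of $n$ independent steps with values $-1,5,0$ and probabilities $5\alpha/6,\ \alpha/6,\ 1-\alpha$. Under (I), $n=M-1$ and $\alpha=1/4$. Under (T), the batch visits $x$ exactly $M/2$ times, so $n=M/2-1$ and $\alpha=1/2$.

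We use Esseen's expansion for lattice distributions [3, Section XVI.4, Theorem 2]. Consider independent, identically distributed integer steps with span one, mean zero, variance $m_2$ and third moment $m_3$. For integer $j$, the expansion states that

$$\mathbb P(S\le j)=\Phi(u)+\frac{m_3(1-u^2)\Phi'(u)}{6m_2^{3/2}\sqrt n}+o(n^{-1/2}),\qquad u=\frac{j+1/2}{\sqrt{nm_2}} .$$

Here $m_2=5\alpha$ and $m_3=20\alpha$. For fixed $j$, this becomes

$$\mathbb P(S\le j)=\frac12+\frac{\Phi'(0)\,(j+7/6)}{\sqrt{5\alpha n}}+o(n^{-1/2}). \tag{4.3}$$

By Chebyshev's inequality, both counts $N_{xa}$ lie between $(1-\varepsilon/2)M/4$ and $(1+\varepsilon/2)M/4$, except with probability $O(1/M)$. On this event,

$$(1-\varepsilon/2)M/M_*\le D\le(1+\varepsilon/2)M/M_* .$$

If $M\le(1-\varepsilon)M_*$, then $D<1$ on this event, so $q^-_{x1}\ge\mathbb P(S\le-1)-O(1/M)$. If $M\ge(1+\varepsilon)M_*$, then $D>1$, so $q^+_{x1}\ge1-\mathbb P(S\le-2)-O(1/M)$. By (4.3), each bound exceeds $1/2$ once $M\ge M_0(\varepsilon)$. Now apply (4.1) and (4.2). $\square$

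**Remark 4.2.** Theorems 3.3 and 4.1 also hold when the batches are consecutive blocks of one trajectory, as in [12]. For Theorem 3.3, start at $o$ and take $M$ divisible by 3. For Theorem 4.1, start at $x$. The blocks are then independent and identically distributed with $\mathbb EN_{sa}=M\rho_{sa}$, and the proofs are unchanged.

### 4.2 Example 2

Now set the rewards at $x$ and $y$ to zero. At $y$, action 1 leads to $z^+$ and action 2 leads to $z^-$. At $z^\pm$, action 1 stays in place. Action 2 moves to $x$ with probability $\tau$ and otherwise stays in place. The balance equations give

$$\min_s\rho_s=\rho_y=\rho_{x1}=\rho_{x2}=\frac{\tau}{4+3\tau}.$$

**Theorem 4.3.** *Let $\gamma\ge1/2$, $0<\rho_0\le(1-\gamma)/20$ and $\beta\ge16/(\rho_0(1-\gamma)^2)$. Suppose that*

$$40\le n:=(M-1)\rho_0\le\frac{\beta}{250(1-\gamma)} .$$

*Choose $\tau$ so that $\min_s\rho_s=\rho_0$, and let $p=1/(4n)$. Under (I), flipping leads to a set of policies with $V^\pi_y\le V^*_y/2$.*

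*Proof.* The assumptions give $\tau\le(1-\gamma)/4$ and $\epsilon_\beta\le1/8$. For $z=z^\pm$ and every policy,

$$Q^\pi_{z1}-Q^\pi_{z2}\ge\frac12-\frac{\tau}{1-\gamma}\ge\frac14 .$$

Hence $Q_{z1}>Q_{z2}$ on $\mathcal C$. Near $\mathcal C$, Lemma 3.6 shows that $(x,2)$, $(y,1)$ and $(y,2)$ have positive weights. The remaining contribution to $W_z$ is a positive multiple of

$$w_{z1}+(1-\tau)w_{z2}=(1-\tau)(w_{z1}+w_{z2})+\tau w_{z1}\ge(1-2\tau)\ell_{z1}.$$

By (4.2), $\pi^k_{z1}\to1$ at both states.

Consider the part of $\mathcal C$ where $z^\pm$ take action 1. There $d^\pi_{z2}=\rho_{z2}$, so (2.5) gives $d^\pi_{x1}+d^\pi_{x2}=(1+\gamma)\rho_x$. Also $V^\pi_{z^+}-V^\pi_{z^-}=1/(2(1-\gamma))$. With (2.6), these facts yield

$$\ell_{x1}+\ell_{x2}\le\frac4\beta,\qquad \Gamma:=\gamma(V_{z^+}-V_{z^-})\ge\frac1{5(1-\gamma)},\qquad Q_{y1}-Q_{y2}\ge\frac38 .$$

Condition on $(s_1,a_1)=(x,1)$. Among the other samples, the counts at $(x,1)$ and $(x,2)$ are binomial with mean $n$. Each deviates from $n$ by more than $n/2$ with probability at most $4/n\le0.1$. The probability that some sample moves from $x$ to $z^-$ is at most $np=1/4$.

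With probability at least $0.55$, none of these three events occurs. Every sample at $(x,2)$ then has $L_j=\ell_{x2}-p\Gamma$, and

$$\hat\ell_x\le\Big(1+\frac{3n}2\Big)\frac4\beta-\frac{np\Gamma}2\le\frac{6.1\,n}{\beta}-\frac1{40(1-\gamma)}<0 .$$

Thus $q^-_{x1}\ge0.55$. By (4.1) and (4.2), $\pi^k_{y1}\to0$. Every limiting policy has $V^\pi_y=\gamma/(2(1-\gamma))$, whereas $V^*_y=\gamma/(1-\gamma)$. $\square$

Theorems 3.8 and 4.3 determine the worst-case threshold under (I) up to an absolute constant. Under (T), Theorems 4.1 and 3.4 leave a gap between the orders $\beta$ and $\beta^2$ for general tabular problems, which we do not close.

## References

[1] A. Agarwal, S. M. Kakade, J. D. Lee and G. Mahajan. On the theory of policy gradient methods: optimality, approximation, and distribution shift. *J. Mach. Learn. Res.* 22(98), 2021.

[2] V. S. Borkar. *Stochastic Approximation: A Dynamical Systems Viewpoint*. Cambridge University Press, 2008.

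[3] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, 1971.

[4] I. Hamza and Z. Chen. Achieving $\epsilon^{-2}$ sample complexity for single-loop actor-critic under minimal assumptions. arXiv:2605.13639, 2026.

[5] E. Imani, E. Graves and M. White. An off-policy policy gradient theorem using emphatic weightings. *NeurIPS*, 2018.

[6] P. E. Jacob and A. H. Thiery. On nonnegative unbiased estimators. *Ann. Statist.* 43:769–784, 2015.

[7] S. P. Karimireddy, Q. Rebjock, S. U. Stich and M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. *ICML*, 2019.

[8] M. S. Keane and G. L. O'Brien. A Bernoulli factory. *ACM Trans. Model. Comput. Simul.* 4:213–219, 1994.

[9] D. Lee and H. Yang. Bellman residual minimization for control: geometry, stationarity, and convergence. arXiv:2601.18840, 2026.

[10] O. Nachum, B. Dai, I. Kostrikov, Y. Chow, L. Li and D. Schuurmans. AlgaeDICE: policy gradient from arbitrary experience. arXiv:1912.02074, 2019.

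[11] I. G. Shevtsova. An improvement of convergence rate estimates in the Lyapunov theorem. *Dokl. Math.* 82:862–864, 2010.

[12] Y. Zhu and L. Ying. Variational actor-critic algorithms. *ESAIM Control Optim. Calc. Var.* 29, article 20, 2023. arXiv:2108.01215.

## Appendices

We repeatedly use the fact that a martingale converges almost surely on the event that its conditional variances are summable. Constants in $O(\cdot)$ may depend on the sample path.

### A Proof of Proposition 2.1

The argument is a standard tracking estimate; compare [2]. Write $\eta_k=\eta_Q^k$ and

$$K_\pi=\beta(I-\gamma P^\pi)^\top\operatorname{diag}(\rho)(I-\gamma P^\pi).$$

By compactness, $K_\pi\succeq\mu I$ for some $\mu>0$ and all $\pi$. The critic update is an unbiased gradient step, so

$$Q^{k+1}=Q^k-\eta_kK_{\pi^k}(Q^k-Q^{\pi^k}_\beta)+\eta_k\zeta_k,\qquad \mathbb E_k\zeta_k=0,\quad|\zeta_k|\le C(1+|Q^k|).$$

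Let $R=\max_\pi|K_\pi Q^\pi_\beta|/\mu$ and $U(Q)=1+\max(|Q|-R,0)^2$. The gradient of $U$ is Lipschitz. It vanishes for $|Q|\le R$ and is a positive multiple of $Q$ otherwise. For $|Q|\ge R$, one has $Q^\top K_\pi(Q-Q^\pi_\beta)\ge0$. Hence

$$\mathbb E_kU(Q^{k+1})\le(1+C\eta_k^2)U(Q^k).$$

By the supermartingale convergence theorem, $Q^k$ is almost surely bounded. The series $\sum_k\eta_k\zeta_k$ therefore converges.

Put $T_k=\sum_{i\ge k}\eta_i\zeta_i\to0$ and $\tilde Q^k=Q^k+T_k$. Then

$$\tilde Q^{k+1}=(I-\eta_kK_{\pi^k})\tilde Q^k+\eta_kK_{\pi^k}(Q_\beta^{\pi^k}+T_k).$$

For large $k$, the first matrix has norm at most $1-\mu\eta_k$. Recall that $x_{k+1}\le(1-\mu\eta_k)x_k+\eta_kc_k$ implies $\limsup x_k\le\limsup c_k/\mu$. We apply this three times.

- With $x_k=|\tilde Q^k|$, it gives $\limsup|Q^k|\le R$.
- Once $|Q^k|\le R+1$, the actor step is at most $C\eta_\pi^k$ with a deterministic $C$. The map $\theta\mapsto Q_\beta^{\pi_\theta}$ is Lipschitz. For $x_k=|\tilde Q^k-Q_\beta^{\pi^k}|$, we may thus take $c_k=C\eta^k_\pi/\eta_k+o(1)$. This proves the first claim.
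- If $\pi^k\to\pi^\infty$, then for $x_k=|\tilde Q^k-Q_\beta^{\pi^\infty}|$ we may take $c_k=o(1)$. This proves the second claim. $\square$

### B Proof of Lemma 2.2

Let $\Psi(u)=2u+2\sinh u$. Then $\Psi'=1/\sigma'$ and $|\Psi''(u+h)|\le e^{|h|}\Psi'(u)$. The $X_k$ are almost surely bounded by Proposition 2.1, so Taylor's formula gives

$$\Psi(u_{k+1})-\Psi(u_k)=\eta_\pi^k\,\mathbb E_kX_k+\eta_\pi^k(X_k-\mathbb E_kX_k)+O\big((\eta^k_\pi)^2\big).$$

The last two terms have convergent sums. On the two stated events, the first term sums to $+\infty$ and $-\infty$ respectively. Since $\Psi$ is an increasing bijection of $\mathbb R$, the claim follows. $\square$

### C Proof of Lemma 3.7

**Finitely many stationary policies.** Let $\mathcal Z\supset\mathcal G$ be the set of policies such that $\pi_{ta}A_{ta}=0$ for all $(t,a)$ when $Q=Q^\pi_\beta$. Suppose that $\pi,\pi'\in\mathcal Z$ have the same support. Let $Q,Q'$ be their equilibrium critics, with residuals $\ell,\ell'$. At each state, both critics are constant on the common support. Therefore

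$$\ell-\ell'=(I-\gamma P^\pi)(Q-Q')=(I-\gamma P^{\pi'})(Q-Q').$$

It follows that $(d^\pi)^\top(\ell-\ell')=\rho^\top(Q-Q')=(d^{\pi'})^\top(\ell-\ell')$. By (2.6), this says that $\sum_{s,a}\rho_{sa}(\ell_{sa}-\ell'_{sa})^2=0$, so $d^\pi=d^{\pi'}$. The sum in (2.5) is at least $\rho_t>0$, and hence $\pi=\pi'$. Thus $\mathcal Z$ is finite.

**Convergence.** Let $W^0_t$ be the weight (2.4) with $w=\ell$, so that $\partial E/\partial\theta_{ta}=-W^0_t\pi_{ta}A_{ta}$. On $\Omega_\delta$ with $\delta$ small, all $W_t$ and $W^0_t$ are eventually bounded below by a positive constant. The first two derivatives of $E$ in $(Q,\theta)$ are bounded for bounded $Q$. The increment of $E$ at step $k$ is therefore

$$-\eta_Q^k|\nabla_QE|^2-\eta_\pi^k\sum_{t,a}W_tW_t^0(\pi^k_{ta}A^k_{ta})^2,$$

plus a martingale difference and a remainder $O((\eta_Q^k)^2)$. Both have convergent sums.

Let $e_k=|Q^k-Q_\beta^{\pi^k}|$, and let $f_k$ be the norm of $(\pi_{ta}A_{ta})_{t,a}$ evaluated at $(Q_\beta^{\pi^k},\pi^k)$. This norm differs from its value at $(Q^k,\pi^k)$ by $O(e_k)$. Since $E$ stays bounded, $|\nabla_QE|\ge\mu e_k$ and $\kappa<\infty$, we obtain

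$$\sum_k\eta_Q^ke_k^2<\infty,\qquad \sum_k\eta_\pi^kf_k^2<\infty .$$

Now $|f_{k+1}-f_k|=O(\eta^k_\pi)$, so $|f_{k+1}^3-f_k^3|=O(\eta^k_\pi f_k^2+(\eta_\pi^k)^3)$ is summable. Hence $f_k$ converges. Its limit is zero because $\sum_k\eta^k_\pi=\infty$.

Thus $\pi^k$ approaches the finite set $\mathcal Z$ with vanishing increments. It must converge to some $\pi^\infty\in\mathcal Z$. By Proposition 2.1, $Q^k\to Q_\beta^{\pi^\infty}$.

**The limit is greedy.** Fix a state $t$ and let $Z_k=\sum_ae^{\theta^k_{ta}}$. As in the analysis of soft-max policy gradient in [1], we use that (3.2) conserves $\sum_a\theta_{ta}$. In particular, $Z_k$ is bounded away from zero. Expanding the exponential gives, for every action $a$,

$$e^{-\theta^k_{ta}}=-\sum_{i<k}\eta_\pi^i\,\frac{W^i_tA^i_{ta}}{Z_i}+(\text{a convergent sequence}), \tag{C.1}$$

where $W^i_t$ is the weight at step $i$.

Suppose that $\lim_kA^k_{ta}>0$ for some $a$. The left side of (C.1) is positive and $\liminf W^i_t>0$, so $\sum_i\eta_\pi^i/Z_i<\infty$. Applying (C.1) to every action now shows that all coordinates of $\theta^k_t$ are bounded below. Their sum is constant, so they are also bounded above. Then $Z_k$ is bounded, which contradicts $\sum_k\eta^k_\pi=\infty$.

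Hence $\lim_kA^k_{ta}\le0$ for all $(t,a)$, and $\pi^\infty\in\mathcal G$. $\square$
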